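\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}

\begin{document}

\title{Proximal Gradient Methods for Randomly Perturbed Subanalytic Multiobjective Problems: Linear Convergence under Convexity and Sharp Complexity without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known linear convergence results for multiobjective proximal gradient methods require strong convexity, a special structure, or an assumed error bound. We study how fast these methods converge on typical problems. We consider composite problems with $m$ objectives, a compact convex feasible set, and globally subanalytic (for instance, semialgebraic) data. To the objectives we add random linear terms whose coefficients are independent, lie in $[-1,1]$, and have densities at most $1/\sigma$. With probability at least $1-\eta$, the following holds for the proximal gradient method and its Barzilai-Borwein variants, from all initial points simultaneously. If the objectives are convex, the iterates converge linearly to a Pareto solution of the perturbed problem, and the criticality residual falls below $\eps$ within $O((\eta\sigma)^{-2}\log(1/\eps))$ iterations. Without convexity and for $m\ge2$, $O((\eta\sigma)^{-1}\eps^{-(1-1/m)})$ iterations suffice. The constants depend on the dimension, the class of the data, and the parameters of the method. Examples with worst-case initial points show that the dependence on $\sigma$ and $\eps$ cannot be improved in either bound. The second bound is attained for every $m\ge 2$, even when all objectives but one are linear.
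\end{abstract}

\section{Introduction}

A multiobjective optimization problem (MOP) asks for a point at which no objective can be decreased without increasing another. Descent methods look for such a point by decreasing all objectives in every step, with no weights fixed in advance. The steepest descent method \cite{FS} and the proximal gradient method (PGMO) \cite{TFY19} are the basic examples.

Their worst-case rates are known \cite{FVV,TFY23}. For nonconvex objectives, a criticality residual of size $\eps$ is reached in $O(\eps^{-2})$ iterations, which is optimal among dimension-free bounds \cite{Sam}. The rate is $O(1/k)$ for convex objectives, and linear when every objective is strongly convex. Chen, Tang and Yang \cite{CTY} observed that imbalances among the objectives spoil the linear rate. They scaled each objective separately, which led to the Barzilai-Borwein proximal gradient method (BBPGMO), its adaptive version (ABBPGMO), and a version with fixed scaling (SPGMO, see also \cite{CTY24}). The rate of the latter is $\sqrt{1-\min_i\mu_i/L_i}$, where $\mu_i$ and $L_i$ are the strong convexity and smoothness parameters.

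This rate degenerates as soon as one $\mu_i$ vanishes. Chen et al.\ therefore asked whether linear convergence survives when some objectives are not strongly convex, and they suggested that counterexamples may exist for weakly convex objectives. They gave a positive answer for a mixture of linear and strongly convex objectives on a polyhedron, under a condition on the limit point. Other positive results assume an inequality of Polyak-\L{}ojasiewicz type, or verify it for special structures \cite{TFY23,WWL}.

The function $x^4$ shows that linear convergence cannot hold for every problem. For a single objective, however, such examples are exceptional: after almost every linear perturbation, a semialgebraic function grows quadratically at all of its local minimizers \cite{BDL,DIL}. These results do not carry over to MOPs by scalarization. There is a continuum of weighted sums, some of them remain degenerate after perturbation, and the method itself selects the weights. That degenerate Pareto critical points can persist is familiar from the singularity-theoretic approach begun by Smale \cite{Sma}. This leaves the question: how fast do multiobjective descent methods converge on typical problems?

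We answer it for the multiobjective composite optimization problem
\begin{equation}\tag{MCOP}\label{MCOP}
\min_{x\in X}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m,
\end{equation}
where $X\subset\R^n$ is nonempty, compact and convex, $f_i$ is continuously differentiable with $L$-Lipschitz gradient on $X$, and $g_i:\R^n\to\R$ is convex. The data are assumed to be globally subanalytic. This covers least squares and logistic losses, $\ell_1$, group and nuclear norms, and polyhedral or semidefinite constraints. As in smoothed analysis \cite{ST,RT}, we replace $F(x)$ by $F(x)+Vx$, where the entries of the matrix $V$ are independent, lie in $[-1,1]$, and have densities at most $1/\sigma$. Our contributions are the following.

(i) For convex objectives, with probability at least $1-\eta$, the perturbed problem satisfies on all of $X$ an error bound of the kind implied by strong convexity, with modulus of order $\eta^2\sigma^2$. Hence PGMO, SPGMO, BBPGMO and ABBPGMO converge linearly from every initial point (Theorem \ref{t:convex}). No objective needs to be strongly convex, and nothing is assumed about the limit.

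(ii) Without convexity and for $m\ge2$, with the same probability, these methods need only $O((\eta\sigma)^{-1}\eps^{-(1-1/m)})$ iterations, uniformly in the initial point (Theorem \ref{t:nonconvex}). The exponent depends only on the number of objectives.

(iii) Both bounds are sharp in $\sigma$ and $\eps$ for worst-case initial points (Example \ref{ex:convex} and Theorem \ref{t:lower}). In particular, one weakly convex objective together with $m-1$ linear ones can rule out linear convergence from a suitable initial point, whichever small $V$ is chosen.

For $m=1$ our analysis gives $O((\eta\sigma)^{-1}\log(1/\eps))$ iterations, with or without convexity. So the perturbed model separates single-objective from multiobjective descent in both the convex and the nonconvex case. The constants are not explicit, and we do not claim that they are polynomial in $n$ or $m$.

Section \ref{s:pre} fixes the notation and the perturbation model, and Section \ref{s:methods} recalls the methods. The upper bounds are proved in Section \ref{s:rates} and the lower bounds in Section \ref{s:lower}. Section \ref{s:end} concludes.

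\section{Preliminaries}\label{s:pre}

We use the Euclidean norm for vectors and the Frobenius norm for matrices. We write $[m]:=\{1,\dots,m\}$, $\one:=(1,\dots,1)^T$, and $\Delta_m$ for the unit simplex. The order $\preceq$ is componentwise. A \emph{cube of side $\ell$} in $\R^N$ is a translate of $[0,\ell]^N$.

\begin{definition}
A point $x\in X$ is a \emph{Pareto solution} if $z\in X$ and $F(z)\preceq F(x)$ imply $F(z)=F(x)$. It is \emph{Pareto critical} if $\max_{i}F_i'(x;z-x)\ge0$ for all $z\in X$.
\end{definition}

A set is called \emph{definable} if it is globally subanalytic, and a map is definable if its graph is. Semialgebraic sets and maps are definable, and so are restrictions of real analytic functions to compact definable sets. A family of sets or maps is definable if it is so jointly in the variable and the parameter. We use the following standard facts; see \cite{DM,Val}.

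\begin{itemize}
\item[(T1)] Sets described by first-order formulas in definable sets and maps are definable.
\item[(T2)] A definable family of nonempty sets has a definable selection.
\item[(T3)] In a definable family of subsets of $\R$, the number of connected components is bounded. In a definable family of maps on an interval, each map is $C^2$ outside a bounded number of points.
\item[(T4)] (Puiseux theorem with parameters \cite{Paw}.) If $\varphi:(0,1)^N\times(0,1)\to\R^s$ is bounded and definable, then there are an open ball $U\subset(0,1)^N$, $t_0>0$ and an integer $\nu\ge1$ such that $(A,t)\mapsto\varphi(A,t^\nu)$ extends analytically from $U\times(0,t_0)$ to $U\times(-t_0,t_0)$.
\item[(T5)] (Preparation theorem \cite{LR,DS}.) If $\phi_1,\dots,\phi_s$ are positive definable functions on $S\subset\R^N\times\R$, then $S$ has a finite definable partition such that on each part
\[
\phi_i(\xi,t)=b_i(\xi)\,|t-\zeta(\xi)|^{q_i}\,U_i(\xi,t),\qquad t\ne\zeta(\xi),
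\]
where $b_i>0$ and $\zeta$ are definable, $q_i\in\mathbb{Q}$ and $\frac12\le U_i\le2$. The parts can be chosen so that their nonempty fibers over each $\xi$ are points or intervals.
\end{itemize}
Facts (T1)--(T3) also hold in the larger o-minimal structure $\R_{\mathrm{an,exp}}$, which contains the logarithm \cite{DM}.

\begin{definition}
A \emph{tame class} $\mathcal P$ is a family of problems (\ref{MCOP}) with common $m$, $n$ and $L$, such that the sets $X$ and the restrictions of $f_i$, $\nabla f_i$, $g_i$ to them form definable families, and $\nm{x}$ and $\nm{F(x)}$ have a common bound for $x\in X$.
\end{definition}

A single problem with definable data is a tame class. So is the set of all semialgebraic problems with given $m$, $n$, $L$ and bound, described by a given number of polynomials of given degree.

\begin{definition}
For $\sigma\in(0,1]$, a \emph{$\sigma$-perturbation} is a random matrix $V\in[-1,1]^{m\times n}$ whose entries are independent and have densities at most $1/\sigma$. The perturbed problem has smooth part $f(x)+Vx$ and objective $F^V(x):=F(x)+Vx$.
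\end{definition}

Given a tame class, we fix $B$ such that $|F_i^V(x)|\le B$ for all of its problems, all $x\in X$ and all $V\in[-1,1]^{m\times n}$.

\section{Proximal gradient methods for MCOPs}\label{s:methods}

\subsection{Scaled and Barzilai-Borwein proximal gradient methods}

Put $\psi_i(x,z):=\dual{\nabla f_i(x),z-x}+g_i(z)-g_i(x)$. For $\alpha\in\R^m_{++}$ and $x\in X$, let $P_\alpha(x)$ be the solution of
\begin{equation}\label{e:sub}
\min_{z\in X}\Big\{\max_{i\in[m]}\frac{\psi_i(x,z)}{\alpha_i}+\frac12\nm{z-x}^2\Big\}.
\end{equation}
The methods of \cite{CTY} set $d^k:=P_{\alpha^k}(x^k)-x^k$ and $x^{k+1}:=x^k+t_kd^k$, starting from $x^{-1},x^0\in X$. Write $s=x^k-x^{k-1}$ and $y_i=\nabla f_i(x^k)-\nabla f_i(x^{k-1})$. The \emph{Barzilai-Borwein value} is $\dual{s,y_i}/\nm{s}^2$, $\nm{y_i}/\nm{s}$ or $0$, according as $\dual{s,y_i}$ is positive, negative or zero, projected onto a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$.

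\begin{itemize}
\item \textbf{SPGMO} takes $t_k=1$ and a fixed $\alpha$, where $\alpha_i$ is at least a Lipschitz constant of $\nabla f_i$ on $X$. Equal $\alpha_i$ give \textbf{PGMO}.
\item \textbf{BBPGMO} takes the Barzilai-Borwein values and the largest $t_k\in\{1,\gamma,\gamma^2,\dots\}$ with $F_i(x^{k+1})-F_i(x^k)\le\beta t_k\psi_i(x^k,x^k+d^k)$ for all $i$. Here $\beta,\gamma\in(0,1)$.
\item \textbf{ABBPGMO} takes $t_k=1$ and starts from the Barzilai-Borwein values. As long as $f_i(x^k+d^k)>f_i(x^k)+\dual{\nabla f_i(x^k),d^k}+\frac{\alpha_i^k}{2}\nm{d^k}^2$ for some $i$, it multiplies these $\alpha_i^k$ by $\tau>1$ and recomputes $d^k$.
\end{itemize}
If $d^k=0$, we continue the sequence as a constant.

\subsection{Merit functions}

Let $-w^\alpha(x)$ be the optimal value of (\ref{e:sub}), and put
\[
w(x):=w^{\one}(x),\qquad r(x):=\sqrt{w(x)},\qquad u_0(x):=\max_{z\in X}\min_{i\in[m]}\{F_i(x)-F_i(z)\}.
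\]
These functions are nonnegative, and the \emph{residual} $r$ vanishes exactly at Pareto critical points \cite{TFY23}. If $g=0$ and the constraint in (\ref{e:sub}) is inactive, then $x-P_\alpha(x)$ is the point of least norm in the convex hull of the $\nabla f_i(x)/\alpha_i$, and $w^\alpha(x)$ is half its squared norm \cite{FS}. The estimates in the next lemma are essentially those of \cite{TFY19,TFY23,CTY}.

\begin{lemma}\label{l:basic}
Let $x\in X$ and $d=P_\alpha(x)-x$. Then the following statements hold.
\begin{itemize}
\item[(i)] $\nm{d}^2\le2w^\alpha(x)$ and $\psi_i(x,x+d)\le-\alpha_i\big(w^\alpha(x)+\frac12\nm{d}^2\big)\le-\alpha_i\nm{d}^2$ for all $i$.
\item[(ii)] If $\alpha'\in\R^m_{++}$, $\kappa\ge1$ and $\alpha'\preceq\kappa\alpha$, then $w^{\alpha'}(x)\ge w^\alpha(x)/\kappa^2$.
\item[(iii)] There is $\lambda\in\Delta_m$ such that
\begin{equation}\label{e:mult}
\dual{\lambda,F(z)-F(x)}\ge-w(x)-\tfrac{1+L}{2}\nm{z-x}^2,\qquad z\in X.
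\end{equation}
If all $f_i$ are convex, then $\lambda$ can be chosen so that, for all $\mu\in(0,1]$,
\begin{equation}\label{e:multc}
\dual{\lambda,F(z)-F(x)}\ge-\frac{w(x)}{\mu}-\frac{\mu}{2}\nm{z-x}^2,\qquad z\in X.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The objective of (\ref{e:sub}) is $1$-strongly convex, vanishes at $x$, and attains its minimum $-w^\alpha(x)$ at $x+d$.

(ii) Since $\psi_i(x,\cdot)$ is convex, vanishes at $x$ and is nonpositive at $x+d$, we have $\psi_i(x,x+d/\kappa)/\alpha_i'\le\psi_i(x,x+d)/(\kappa^2\alpha_i)$. Insert $z=x+d/\kappa$ in the subproblem for $\alpha'$.

(iii) The minimax theorem gives $\lambda\in\Delta_m$ with $\sum_i\lambda_i\psi_i(x,z)+\frac12\nm{z-x}^2\ge-w(x)$ on $X$. Now (\ref{e:mult}) follows from $F_i(z)-F_i(x)\ge\psi_i(x,z)-\frac L2\nm{z-x}^2$. For (\ref{e:multc}), insert $x+\mu(z-x)$ and use $\psi_i(x,x+\mu(z-x))\le\mu\psi_i(x,z)\le\mu(F_i(z)-F_i(x))$.
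\end{proof}

Our upper bounds use only one property of the methods.

\begin{definition}
For $a\in(0,1]$, a sequence $\{x^k\}\subset X$ is an \emph{$a$-descent sequence} if
\begin{equation}\label{e:desc}
F(x^{k+1})\preceq F(x^k)-a\,w(x^k)\one,\qquad k\ge0.
\end{equation}
We denote by $N(\eps)$ the number of indices $k$ with $r(x^k)>\eps$.
\end{definition}

\begin{lemma}\label{l:methods}
SPGMO, BBPGMO and ABBPGMO generate $a$-descent sequences, where $a$ depends only on $L$ and the parameters of the method.
\end{lemma}

\begin{proof}
For BBPGMO and ABBPGMO we have $\alpha_{\min}\le\alpha_i^k\le\max\{\alpha_{\max},\tau L\}$. So for all three methods, $w^{\alpha^k}$ and $w$ agree up to constant factors by Lemma \ref{l:basic}(ii). Abbreviate $\psi_i=\psi_i(x^k,x^k+d^k)$. For SPGMO and ABBPGMO, Lemma \ref{l:basic}(i) gives
\[
F_i(x^{k+1})-F_i(x^k)\le\psi_i+\tfrac12\alpha_i^k\nm{d^k}^2\le-\alpha_i^kw^{\alpha^k}(x^k).
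\]
For BBPGMO and $t\in(0,1]$, it gives
\[
F_i(x^k+td^k)-F_i(x^k)\le t\psi_i+\tfrac12Lt^2\nm{d^k}^2\le t\Big(1-\frac{Lt}{2\alpha_{\min}}\Big)\psi_i .
\]
Thus $t_k\ge\min\{1,2\gamma(1-\beta)\alpha_{\min}/L\}$, and each objective decreases by at least $\beta t_k\alpha_{\min}w^{\alpha^k}(x^k)$.
\end{proof}

By Lemma \ref{l:basic}, $\nm{d^k}$ is at most a constant times $r(x^k)$. Our bounds on $N(\eps)$ therefore also apply to the usual stopping test $\nm{d^k}\le\eps$.

\begin{remark}
Suppose that $X$ is closed and convex but unbounded. For $x$ in a fixed ball and $V$ bounded, the points $P_{\one}(x)$ stay in a larger ball, and intersecting $X$ with that ball does not change $w(x)$. Hence the bounds on $N(\eps)$ below also apply to descent sequences that stay in a fixed ball, provided that the truncated problem is tame. The constants then depend on the radius.
\end{remark}

\section{Convergence rates analysis}\label{s:rates}

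Throughout this section, $\mathcal P$ is a tame class, and $w$, $r$, $u_0$ and descent sequences refer to the perturbed problem. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\mathcal P$ and on the definable families under discussion, and never on the member of a family.

\subsection{A fundamental inequality}

We will show that the set of bad perturbations contains no large cube. The following lemma converts this into a probability.

\begin{lemma}\label{l:cube}
Let $\{E_\theta\}$ be a definable family of subsets of $[-1,1]^{m\times n}$. If $E_\theta$ contains no cube of side $\ell$, then $\Pr(V\in E_\theta)\le C\ell/\sigma$ for every $\sigma$-perturbation $V$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_{mn}$ be the standard basis. Put $E^0=E_\theta$ and $E^j=\{V:V+[0,\ell]e_j\subset E^{j-1}\}$, so that $E^{mn}=\emptyset$. By (T1) and (T3), each line parallel to $e_j$ meets $E^{j-1}$ in at most $C$ intervals or points. It therefore meets $E^{j-1}\setminus E^j$ in a set of length at most $C\ell$. Conditioning on the other entries gives $\Pr(V\in E^{j-1}\setminus E^j)\le C\ell/\sigma$. Sum over $j$.
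\end{proof}

Next, a definable function has derivatives that are controlled by its own value, on a ball of definite size.

\begin{lemma}\label{l:deriv}
Let $\varphi_\theta:(0,1)^N\to\R^s$ be a uniformly bounded definable family. There is $\delta>0$ such that, for every $\theta$, the map $\varphi_\theta$ is $C^2$ near some closed ball of radius $\delta$, and each of its components $\varphi$ satisfies $\nm{\nabla\varphi}+\nm{\nabla^2\varphi}\le|\varphi|/\delta$ on that ball.
\end{lemma}

\begin{proof}
Otherwise, (T1) and (T2) give a definable map $\theta(t)$, $t\in(0,1)$, such that the conclusion fails for $\theta(t)$ with $\delta=t$. Apply (T4) to $\varphi_{\theta(t)}(A)$. For $A\in U$ and small $t$, each component either vanishes identically or equals $t^qu(A,t^{1/\nu})$, where $u$ is analytic and $u(\cdot,0)\not\equiv0$. Choose a closed ball in $U$ on which none of the functions $u(\cdot,0)$ vanishes. On this ball, the first and second derivatives of $u$ in $A$ are at most a fixed multiple of $|u|$ for all small $t$. So the conclusion holds for $\theta(t)$ with $\delta=t$ when $t$ is small, a contradiction.
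\end{proof}

\begin{definition}
Fix $V$, and let $\eps>0$, $y\in\R^m$ and $\lambda\in\Delta_m$. A point $x\in X$ is \emph{$\eps$-critical at level $y$ with multiplier $\lambda$} if
\begin{align}
&\dual{\lambda,F^V(z)-F^V(x)}\ge-\eps^2-(1+L)\nm{z-x}^2,\qquad z\in X,\label{e:crit1}\\
&\sum_{i\in[m]}\lambda_i\,|F_i^V(x)-y_i|\le\eps.\label{e:crit2}
\end{align}
\end{definition}

If several such points share a level for all $V$ in a cube, then they satisfy a common approximate linear relation. Both of our upper bounds come from this relation.

\begin{lemma}\label{l:fund}
Let $\{E_\theta\}$ be a definable family of subsets of $[-1,1]^{m\times n}$, where $\theta$ includes the parameter of a problem in $\mathcal P$. Let $x_0,\dots,x_q\in X$ and $y\in[-B,B]^m$ be definable functions of $(\theta,V)$, $V\in E_\theta$. Then every cube of side $\ell$ in $E_\theta$ contains a matrix $\bar V$ for which there is a linear map $D:\R^{m\times n}\to\R^m$ with $\nm{D}\le C$ and the following property. If, at $\bar V$, the point $x_j$ is $\eps$-critical at level $y$ with multiplier $\lambda$, then
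\begin{equation}\label{e:fund}
|\dual{\lambda,\ell Hx_j-D(H)}|\le C\eps\nm{H},\qquad H\in\R^{m\times n}.
\end{equation}
\end{lemma}

\begin{proof}
Parametrize the interior of the cube by $V=V^0+\ell A$ with $A\in(0,1)^{m\times n}$, and put $e_j:=F^V(x_j)-y$. As functions of $A$, the vectors $x_j$, $F(x_j)$, $e_j$ and $y$ form a uniformly bounded definable family with parameters $(\theta,V^0,\ell)$. Let $\bar A$ be the center of the ball of radius $\delta$ given by Lemma \ref{l:deriv}. Let $\bar V=V^0+\ell\bar A$, and let $D$ be the derivative of $y$ with respect to $A$ at $\bar A$. Then $\nm{D}\le C$.

Fix $j$, $\eps$ and $\lambda$ as in the statement, and put $\chi(A):=\dual{\lambda,F^{\bar V}(x_j(A))}$. On the ball, the first and second derivatives of $\chi$ and $x_j$ are bounded by $C$. So (\ref{e:crit1}) and Taylor's formula give
\[
-\eps^2-C\nm{A-\bar A}^2\le\chi(A)-\chi(\bar A)\le\dual{\nabla\chi(\bar A),A-\bar A}+C\nm{A-\bar A}^2 .
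\]
If $\eps\le\delta$, a step of length $\eps$ against the gradient yields $\nm{\nabla\chi(\bar A)}\le C\eps$, as in Glaeser's inequality \cite{Gla}. If $\eps>\delta$, the same bound holds because $\nabla\chi$ is bounded. Moreover, Lemma \ref{l:deriv} and (\ref{e:crit2}) show that the gradient of $\dual{\lambda,e_j(A)}$ at $\bar A$ has norm at most $\eps/\delta$. Differentiating the identity
\[
\dual{\lambda,e_j(A)}=\chi(A)+\dual{\lambda,\ell(A-\bar A)x_j(A)-y(A)}
\]
at $\bar A$ in the direction $H$ now gives (\ref{e:fund}).
\end{proof}

\subsection{Linear convergence without strong convexity}

Under convexity, a nearly critical point shares its multiplier with every point that dominates it. The unknown map $D$ then cancels from (\ref{e:fund}).

\begin{theorem}\label{t:convex}
Let $\mathcal P$ be a tame class in which all $f_i$ are convex. There are $c\in(0,1]$ and $C>0$ with the following property. For every problem in $\mathcal P$, every $\sigma$-perturbation $V$ and every $\eta\in(0,1)$, with probability at least $1-\eta$ all of the following statements hold with $\mu=c\,\eta^2\sigma^2$.
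\begin{itemize}
\item[(i)] If $x,z\in X$ and $F^V(z)\preceq F^V(x)$, then $\mu\nm{x-z}\le r(x)$.
\item[(ii)] $u_0(x)\le\frac{3}{2\mu}w(x)$ for all $x\in X$.
\item[(iii)] Every $a$-descent sequence converges to a Pareto solution $x^*$, and
\[
u_0(x^{k+1})\le\Big(1-\frac{2a\mu}{3}\Big)u_0(x^k),\qquad \mu^2\nm{x^k-x^*}^2\le w(x^k)\le\frac{u_0(x^k)}{a}.
\]
In particular, $N(\eps)\le\dfrac{C}{a\eta^2\sigma^2}\log\dfrac{2}{a\eps}$ for all $\eps\in(0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a problem in $\mathcal P$ and any $\mu\in(0,1]$, let $E_\mu$ be the set of $V\in[-1,1]^{m\times n}$ for which there are $x,z\in X$ with
\[
F^V(z)\preceq F^V(x),\qquad r(x)<\mu\nm{x-z}.
\]
By (T2), choose $x$ and $z$ as definable functions of the problem, $\mu$ and $V$, and put $y=F^V(x)$. Suppose that $E_\mu$ contains a cube of side $\ell$, and let $V$ be the matrix provided by Lemma \ref{l:fund}. Put $\rho=\nm{x-z}>0$, and take $\lambda$ as in (\ref{e:multc}). Since $w(x)\le\mu^2\rho^2$,
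\begin{equation}\label{e:cx}
\dual{\lambda,F^V(z')-F^V(x)}\ge-\mu\rho^2-\tfrac\mu2\nm{z'-x}^2,\qquad z'\in X.
\end{equation}
Taking $z'=z$ and using $F^V(z)\preceq y$, we get $\sum_i\lambda_i|F_i^V(z)-y_i|\le\frac32\mu\rho^2$. Using $F^V(z)\preceq F^V(x)$ and $\nm{z'-x}^2\le2\nm{z'-z}^2+2\rho^2$ in (\ref{e:cx}), we also get
\[
\dual{\lambda,F^V(z')-F^V(z)}\ge-2\mu\rho^2-\mu\nm{z'-z}^2,\qquad z'\in X.
\]
As $\rho$ is bounded, both $x$ and $z$ are $C\sqrt\mu\rho$-critical at level $y$ with the same multiplier $\lambda$. Subtracting the two instances of (\ref{e:fund}) gives
\[
\ell\,|\dual{\lambda,H(x-z)}|\le C\sqrt\mu\,\rho\nm{H}.
\]
For $H=\one(x-z)^T/\rho$ the left-hand side equals $\ell\rho$. Hence $\ell\le C\sqrt\mu$, and Lemma \ref{l:cube} yields $\Pr(V\in E_\mu)\le C\sqrt\mu/\sigma$. This is at most $\eta$ for $\mu=c\eta^2\sigma^2$ with $c$ small. Statement (i) says that $V\notin E_\mu$, and we assume this from now on.

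(ii) A maximizer $z$ in the definition of $u_0(x)$ satisfies $F^V(z)\preceq F^V(x)$. By (\ref{e:multc}) and (i),
\[
u_0(x)\le\dual{\lambda,F^V(x)-F^V(z)}\le\frac{w(x)}{\mu}+\frac\mu2\cdot\frac{w(x)}{\mu^2}.
\]

(iii) Relation (\ref{e:desc}) gives $0\le u_0(x^{k+1})\le u_0(x^k)-aw(x^k)$. With (ii), this proves the contraction and the bound on $w(x^k)$. By (i), $\mu\nm{x^k-x^j}\le r(x^k)$ for $j\ge k$. So the sequence converges to some $x^*$ with $\mu\nm{x^k-x^*}\le r(x^k)$. If $F^V(z)\preceq F^V(x^*)$, then $F^V(z)\preceq F^V(x^k)$ for all $k$, so (i) gives $x^k\to z$ and $z=x^*$. Thus $x^*$ is a Pareto solution. Finally, $w(x^k)\le(2B/a)e^{-2a\mu k/3}$, which bounds $N(\eps)$.
\end{proof}

\begin{remark}
Statement (ii) is the multiobjective proximal Polyak-\L{}ojasiewicz inequality, which is a hypothesis in \cite[Theorem 5.4]{TFY23}. Taking $V$ uniform and letting $\eta\to0$, we see that a convex problem with definable data satisfies it for almost every $V\in[-1,1]^{m\times n}$. For these $V$, all methods of Section \ref{s:methods} converge linearly from every initial point.
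\end{remark}

\subsection{Iteration complexity without convexity}

Without convexity, different points have different multipliers. But any $m+1$ multipliers are linearly dependent, and this is enough to eliminate $D$.

For a problem in $\mathcal P$ and $\kappa\ge1$, call $V$ \emph{$\kappa$-regular} if the following holds for all $\eps>0$ and $y\in[-B,B]^m$: among any $m+1$ points that are $\eps$-critical at level $y$, two are at distance at most $\kappa\eps^{1/m}$. The next result is a quantitative, nonsmooth relative of Mather's theorem on generic projections \cite{Mat}, in which linear perturbations also enforce conditions at several points.

\begin{proposition}\label{p:regular}
A $\sigma$-perturbation is $\kappa$-regular with probability at least $1-C/(\kappa\sigma)$.
\end{proposition}

\begin{proof}
The sets of matrices in $[-1,1]^{m\times n}$ that are not $\kappa$-regular form a definable family. By (T2), choose definably $\eps$, $y$, and points $x_0,\dots,x_m$ with multipliers $\lambda_0,\dots,\lambda_m\in\Delta_m$ that violate the condition. Suppose that one of these sets contains a cube of side $\ell$, so that $\ell\le 2$. We work at the matrix provided by Lemma \ref{l:fund}.

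There is a nontrivial relation $\sum_{j=0}^m\xi_j\lambda_j=0$. After renumbering and scaling, $\xi_0=1=\max_j|\xi_j|$. For $p\in[m]$ define
\[
v_p:=\frac{x_0-x_p}{\nm{x_0-x_p}},\qquad q_p(x):=\dual{v_p,x-x_p}.
\]
Define vectors in $\R^m$ by $b_0:=\one$ and $b_p:=D(b_{p-1}v_p^T)-\ell\dual{v_p,x_p}b_{p-1}$. Then $\nm{b_p}\le C$, and (\ref{e:fund}) with $H=b_{p-1}v_p^T$ gives
\[
\big|\ell q_p(x_j)\dual{\lambda_j,b_{p-1}}-\dual{\lambda_j,b_p}\big|\le C\eps,\qquad j=0,\dots,m.
\]
Since $\dual{\lambda_j,b_0}=1$ and $|\ell q_p(x_j)|\le C$, induction on $p$ yields
\[
\Big|\ell^m\prod_{p=1}^mq_p(x_j)-\dual{\lambda_j,b_m}\Big|\le C\eps,\qquad j=0,\dots,m.
\]
Combine these relations with the coefficients $\xi_j$. The terms containing $b_m$ cancel, and the product vanishes for $j\ge1$. We obtain
\[
\ell^m\kappa^m\eps\le\ell^m\prod_{p=1}^m\nm{x_0-x_p}\le C\eps .
\]
Hence $\ell\le C/\kappa$, and Lemma \ref{l:cube} completes the proof.
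\end{proof}

Regularity limits how far all objectives can increase along a nearly critical curve.

\begin{definition}
Let $Z\subset\R^n$, $G:Z\to\R^m$ and $h>0$. A \emph{monotone arc of height $h$} for $G$ is a map $x:[0,\rho]\to Z$ such that
\begin{itemize}
\item[(a)] $|s-s'|\le\nm{x(s)-x(s')}\le\sqrt n\,|s-s'|$ for all $s,s'$;
\item[(b)] each $G_i\circ x$ is nondecreasing, and is either convex or concave;
\item[(c)] $G(x(0))+h\one\preceq G(x(\bar s))\preceq G(x(\rho))-h\one$ for some $\bar s\in[0,\rho]$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:arc}
Let $V\in[-1,1]^{m\times n}$ be $\kappa$-regular and $\eps\in(0,1]$. If $F^V$ has a monotone arc of height $h$ in $\{x\in X:r(x)\le\eps\}$, then $h\le C_1\kappa\eps^{1+1/m}$, where $C_1$ depends only on $\mathcal P$.
\end{lemma}

\begin{proof}
Put $\varphi_i=F_i^V\circ x$. If $\bar s\le\eps$, then (\ref{e:mult}) at $x(\bar s)$ with $z=x(0)$ gives $h\le C\eps^2$, and we are done. Assume that $\bar s>\eps$.

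Let $y_i=\varphi_i(0)$ if $\varphi_i$ is convex, and $y_i=\varphi_i(\rho)$ otherwise. Fix $s\in[\eps,\rho]$. Comparing slopes of chords, we have in both cases
\[
|\varphi_i(s)-y_i|\le\frac{\rho}{\eps}\big(\varphi_i(s)-\varphi_i(s-\eps)\big).
\]
Take $\lambda$ as in (\ref{e:mult}) at $x(s)$, and use $z=x(s-\eps)$. This gives
\begin{equation}\label{e:arc}
\sum_{i\in[m]}\lambda_i|\varphi_i(s)-y_i|\le\frac\rho\eps\Big(\eps^2+\frac{1+L}{2}n\eps^2\Big)\le C\rho\eps .
\end{equation}
Since $\rho$ is at most the diameter of $X$, each $x(s)$ with $s\in[\eps,\rho]$ is $C\eps$-critical at level $y$. Applying regularity to $m+1$ equally spaced values of $s$, we get $(\rho-\eps)/m\le\kappa(C\eps)^{1/m}$. Hence $\rho\le C\kappa\eps^{1/m}$. At $s=\bar s$ the left-hand side of (\ref{e:arc}) is at least $h$, and the claim follows.
\end{proof}

The iterates with small residual need not be consecutive or close to each other. They only form a chain in the order $\preceq$. We now show that a long chain in a definable set forces a monotone arc. The first step is a uniform version of the fact that definable sets look polyhedral on a logarithmic scale; compare \cite{Ale}. Call a set \emph{$K$-convex} if every convex combination of two of its points is within distance $K$ of one of its points in the maximum norm.

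\begin{lemma}\label{l:log}
Let $\phi_\theta:Z_\theta\to\R^s_{++}$, $Z_\theta\subset\R^n$, be a definable family. There is an integer $K\ge1$ such that each $Z_\theta$ is a union of at most $K$ sets whose images under the componentwise logarithm $\log\phi_\theta$ are $K$-convex.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Apply (T5) with $\xi=(\theta,x_1,\dots,x_{n-1})$ and $t=x_n$. It suffices to treat one part. On its fiber over $\xi$, the number $\varrho:=|x_n-\zeta(\xi)|>0$ ranges over a point or an interval, with endpoints $0\le\varrho_-(\xi)\le\varrho_+(\xi)\le\infty$. After splitting the base, we may assume that $\varrho_-$ is identically zero or everywhere positive, and that $\varrho_+$ is identically infinite or everywhere finite. Apply the induction hypothesis on the base to the $b_i$ and to those of $\varrho_\pm$ that are positive and finite. Let $K_0$ be the resulting constant.

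Fix $\theta$ and one of the resulting subsets of the base. Take two points over it, with data $(\xi,\varrho)$ and $(\xi',\varrho')$, and let $\omega\in[0,1]$. The subset contains a point $\xi''$ at which the logarithm of each listed function is within $K_0$ of the corresponding convex combination of its logarithms at $\xi$ and $\xi'$. Consequently,
\[
\log\varrho_-(\xi'')-K_0\le(1-\omega)\log\varrho+\omega\log\varrho'\le\log\varrho_+(\xi'')+K_0 .
\]
So the fiber over $\xi''$ has a point whose $\log\varrho''$ is within $K_0+1$ of the middle term. At this point, $\log\phi_i=\log b_i+q_i\log\varrho''+\log U_i$ is within $K_0+|q_i|(K_0+1)+2\log2$ of the required convex combination.
\end{proof}

\begin{proposition}\label{p:chain}
Let $G_\theta:Z_\theta\to\R^m$, $Z_\theta\subset\R^n$, be a definable family. There is an integer $J$ such that, for all $\theta$ and $h>0$, the following holds. If $z_1,\dots,z_J\in Z_\theta$ satisfy $G_\theta(z_{j})+h\one\preceq G_\theta(z_{j+1})$ for $j<J$, then $G_\theta$ has a monotone arc of height $h$.
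\end{proposition}

\begin{proof}
We omit $\theta$ from the notation. For $y\in\R^m$ and $\varsigma\in\{-1,1\}^m$, put
\[
Z':=\{z\in Z:\varsigma_i(G_i(z)-y_i)>0,\ i\in[m]\},\qquad \Lambda_i(z):=\varsigma_i\log|G_i(z)-y_i| .
\]
On $Z'$, the number $\Lambda_i(z)$ is a strictly increasing function of $G_i(z)$. By Lemma \ref{l:log}, $Z'$ is a union of at most $K$ pieces with $K$-convex images under $\Lambda$, where $K$ does not depend on $(\theta,y,\varsigma)$.

\emph{Step 1: two points in one piece give a curve.} Suppose that $z$ and $z'$ lie in the same piece. For each $t\in[0,1]$ there is $x(t)\in Z'$ with
\begin{equation}\label{e:tube}
\nm{\Lambda(x(t))-(1-t)\Lambda(z)-t\Lambda(z')}_\infty\le K.
\end{equation}
By (T2) in $\R_{\mathrm{an,exp}}$, we can choose $x(t)$ definably in $(\theta,y,\varsigma,z,z',t)$ wherever (\ref{e:tube}) is solvable. Put $\varphi_i=G_i\circ x$. By (T3), there is an integer $K'$, independent of all these parameters, such that $[0,1]$ splits into finitely many points and at most $K'$ open intervals with the following property. On each interval, $x$ and the $\varphi_i$ are $C^2$, and each of the functions
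\[
\dot x_p,\qquad|\dot x_p|-|\dot x_{p'}|,\qquad\dot\varphi_i,\qquad\ddot\varphi_i\dot x_p-\dot\varphi_i\ddot x_p\qquad(p,p'\in[n],\ i\in[m])
\]
has constant sign, possibly zero. One interval contains a closed interval $[t_0,t_2]$ of length $1/(2K')$. Let $t_1$ be its midpoint.

\emph{Step 2: the curve gives a monotone arc.} Put $T=4K'(3K+1)$, and suppose in addition that
\begin{equation}\label{e:far}
\Lambda(z)+T\one\preceq\Lambda(z'),\qquad |G_i(z)-y_i|\ge h,\quad|G_i(z')-y_i|\ge h,\quad i\in[m].
\end{equation}
By (\ref{e:tube}), each $\Lambda_i\circ x$ increases by at least $T/(4K')-2K=K+1$ from $t_0$ to $t_1$, and again from $t_1$ to $t_2$. Also $|\varphi_i(t)-y_i|\ge e^{-K}h$ for all $t$. So on each half, $\varphi_i$ increases by at least $e^{-K}h(e^{K+1}-1)\ge h$. In particular, on $[t_0,t_2]$ we have $\dot\varphi_i>0$, and a fixed coordinate $p$ satisfies $|\dot x_p|=\nm{\dot x}_\infty>0$. Reparametrize by $s=|x_p(t)-x_p(t_0)|$. Then (a) and (c) hold. So does (b), because $d^2\varphi_i/ds^2=(\ddot\varphi_i\dot x_p-\dot\varphi_i\ddot x_p)/\dot x_p^3$ has constant sign.

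\emph{Step 3: a long chain supplies the two points.} We extract a subsequence that grows geometrically after translation, a device used by Bukh and Matou\v{s}ek \cite{BM}. Color a triple $j<j'<j''$ by $\varsigma\in\{-1,1\}^m$, where $\varsigma_i=1$ exactly when
\[
G_i(z_{j''})-G_i(z_{j'})\ge G_i(z_{j'})-G_i(z_j).
\]
Let $q=K(2T+1)$. By Ramsey's theorem, if $J$ is large in terms of $q$ and $m$, there is a subsequence, renumbered $z_0,\dots,z_{q+1}$, all of whose triples have the same color $\varsigma$. Put $y_i=G_i(z_0)$ if $\varsigma_i=1$, and $y_i=G_i(z_{q+1})$ otherwise. Then $z_j\in Z'$ and $|G_i(z_j)-y_i|\ge h$ for $j\in[q]$. The triples $(0,j,j+1)$ and $(j,j+1,q+1)$ show that $\Lambda_i(z_{j+1})\ge\Lambda_i(z_j)+\log2$ for $1\le j<q$. Some piece of $Z'$ contains $2T+1$ of the points $z_1,\dots,z_q$. The first and the last of them satisfy (\ref{e:far}), since $2\log2>1$.
\end{proof}

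We can now count the iterations.

\begin{theorem}\label{t:nonconvex}
Let $\mathcal P$ be a tame class. There is $C>0$ with the following property. For every problem in $\mathcal P$, every $\sigma$-perturbation $V$ and every $\eta\in(0,1)$, with probability at least $1-\eta$, all $a$-descent sequences satisfy, for all $\eps\in(0,1]$,
\[
N(\eps)\le\frac{C}{a\eta\sigma}\,\eps^{-(1-1/m)}\quad\text{if }m\ge2,\qquad
N(\eps)\le\frac{C}{a\eta\sigma}\,\log\frac2\eps\quad\text{if }m=1.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{p:regular}, with probability at least $1-\eta$ the matrix $V$ is $\kappa$-regular for $\kappa=C/(\eta\sigma)\ge1$. Let $J$ be given by Proposition \ref{p:chain} for the restrictions of $F^V$ to the sets $\{x\in X:r(x)\le\delta\}$. The parameters of this family are the problem, $V$ and $\delta$, so $J$ depends only on $\mathcal P$.

Fix $\delta\in(0,1]$, and put $h=2C_1\kappa\delta^{1+1/m}$ and $p=\lceil4h/(a\delta^2)\rceil$. Consider the indices $k$ with $\delta/2<r(x^k)\le\delta$. At each of them, all objectives decrease by at least $a\delta^2/4$, and no objective ever increases. If there were $Jp$ such indices, then every $p$-th of them, listed in reverse order, would give a chain as in Proposition \ref{p:chain}. We would obtain a monotone arc of height $h$, contrary to Lemma \ref{l:arc}. Their number is therefore at most
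\[
Jp\le\frac{C\kappa}{a}\,\delta^{1/m-1}.
\]
By (\ref{e:desc}), at most $2B/a$ indices have $r(x^k)>1$. Summing over those $\delta\in\{1,\frac12,\frac14,\dots\}$ that exceed $\eps$ gives both bounds.
\end{proof}

\begin{remark}
For $m\ge2$ and a fixed problem with definable data, it follows that for almost every $V\in[-1,1]^{m\times n}$, all methods of Section \ref{s:methods} satisfy $\min_{j\le k}\nm{d^j}=O(k^{-m/(m-1)})$ uniformly in the initial point. The bound in \cite{CTY} for arbitrary problems is $O(k^{-1/2})$.
\end{remark}

\section{Sharpness of the convergence rates}\label{s:lower}

The lower bounds of this section hold for \emph{every} $V$ with entries in $[-\sigma,\sigma]$. They thus hold with probability one for the uniform distribution on these matrices, which is a $\sigma$-perturbation. The initial point depends on $V$, in keeping with the upper bounds, which cover all initial points.

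\subsection{Convex objectives}

\begin{example}\label{ex:convex}
Let $m=n=2$, $X=[-1,1]^2$, $g=0$ and
\[
f_{1,2}(x)=\tfrac12(10\sigma x_1+x_2)^2\pm x_2,\qquad0<\sigma\le\tfrac1{100}.
\]
These convex problems form a tame class. Let $v_1,v_2$ be the rows of $V$, and put $v=\frac12(v_1+v_2)$ and $b=(0,1)+\frac12(v_1-v_2)$. Then $F^V_{1,2}(x)=h(x)\pm\dual{b,x}$ with $h(x)=\frac12(10\sigma x_1+x_2)^2+\dual{v,x}$.

Let $u=(1,u_2)$ be orthogonal to $b$. Then $|u_2|\le2\sigma$ and $\omega:=10\sigma+u_2\in[8\sigma,12\sigma]$. The point $p=(0,-\dual{v,u}/\omega)$ has norm at most $\frac14$. At $x=p+su$ with $0\le s\le\frac12$, we have $\dual{\nabla h(x),u}=s\omega^2$ and $\nm{\nabla h(x)}<\frac12<\nm{b}$. Hence the point of least norm in $\nabla h(x)+[-1,1]b$ is $s\omega^2u/\nm{u}^2$, and $r(x)=s\omega^2/(\sqrt2\nm{u})$. PGMO with $\alpha=(2,2)$ stays on this segment, and each step multiplies $s$ by $1-\omega^2/(2\nm{u}^2)\ge1-72\sigma^2$. Starting from $s=\frac12$, we obtain $r(x^k)\ge\sigma^2(1-72\sigma^2)^k$. Thus
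\[
N(\eps)\ge c\,\sigma^{-2}\log(\sigma^2/\eps)
\]
with an absolute constant $c>0$. For $\eps\le\sigma^4$ and fixed $\eta$, this matches Theorem \ref{t:convex}.
\end{example}

\subsection{Nonconvex objectives}

For $m\ge2$, define $\Phi:\R^m\to\R^m$ by
\[
\Phi_i(\xi)=\xi_i\quad(i<m),\qquad\Phi_m(\xi)=\xi_m^{m+1}+\sum_{i<m}\xi_i(\xi_m^i-1).
\]
Up to a linear change of the values, this is Morin's normal form \cite{Mor}; for $m=2$ it is Whitney's cusp. Let $X$ be the unit ball of $\R^m$, let $g=0$, and let
\begin{equation}\label{e:hard}
f(x)=\Phi(\vartheta x)/\vartheta,\qquad\vartheta\in(0,1].
\end{equation}
These problems form a tame class, and all objectives but the last are linear.

\begin{theorem}\label{t:lower}
Let $m\ge2$, and fix one of SPGMO, BBPGMO and ABBPGMO together with its parameters. There are $c,\sigma_0>0$ such that for every $\sigma\in(0,\sigma_0]$, some problem (\ref{e:hard}) has the following property. For every $V\in[-\sigma,\sigma]^{m\times m}$ there is an initial point from which, for all $\eps\in(0,c\sigma^m]$, the method needs at least
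\[
c\,\sigma^{-1}\eps^{-(1-1/m)}
\]
iterations to reach $r(x^k)\le\eps$ on the perturbed problem.
\end{theorem}

\begin{proof}
We first treat the iteration $x^{k+1}=P_\alpha(x^k)$ with fixed $\alpha$. Constants depend only on $m$ and $\alpha$, and $\sigma$ is small. Put $\Phi^V(\xi)=\Phi(\xi)+V\xi$, so that $\nabla F_i^V(x)=\nabla\Phi_i^V(\xi)$ for $\xi=\vartheta x$.

\emph{Step 1: the degenerate point persists.} The functions $z_i=\Phi_i^V(\xi)$, $i<m$, and $v=\xi_m$ are linear coordinates on $\R^m$. Write $\Phi_m^V=H(v,z)$ and consider the equations $\partial_v^jH=0$, $j\in[m]$. For $V=0$ the origin solves them, and their linear parts there are $j!\,z_j$ for $j<m$ and $(m+1)!\,v$ for $j=m$. By the implicit function theorem, they have a solution $\xi=p$ with $\nm{p}\le C_0\sigma$. We choose $\vartheta=4C_0\sigma$, and translate $(v,z)$ so that $p$ becomes their origin. Uniformly in $V$,
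\begin{equation}\label{e:Hv}
\partial_vH=c_Vv^m+O(|v|^{m+1}+\nm{z}),\qquad c_V=m+1+O(\sigma).
\end{equation}

\emph{Step 2: the iteration near $p$.} For $V=0$ and $\xi=0$, the vectors $\nabla\Phi^V_i/\alpha_i$ are the vertices of a simplex in the hyperplane $\{\xi_m=0\}$, with $0$ in its relative interior. For $(V,\xi)$ near zero, their affine hull is therefore a hyperplane $\{\dual{\omega,\cdot}=\delta\}$. Here $\delta$ and the unit vector $\omega$ depend continuously on $(V,\xi)$, with $\delta$ near $0$ and $\omega_m$ near $1$, and $\delta\omega$ lies in the simplex. So for $\nm{x}\le\frac12$ we have $P_\alpha(x)=x-\delta\omega$ and $w^\alpha(x)=\delta^2/2$. Taking the inner product of $\nabla\Phi_m^V=\partial_vH\,\nabla v+\sum_{i<m}\partial_{z_i}H\,\nabla z_i$ with $\omega$ gives
\begin{equation}\label{e:delta}
\delta\Big(\alpha_m-\sum_{i<m}\alpha_i\,\partial_{z_i}H\Big)=\omega_m\,\partial_vH,
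\end{equation}
where each $\partial_{z_i}H$ is close to $-1$. One step decreases $z_i$ by exactly $\vartheta\alpha_i\delta^2$. Hence it preserves the plane $z=s(\alpha_1,\dots,\alpha_{m-1})$, on which it reads
\begin{equation}\label{e:rec}
v_{k+1}=v_k-\vartheta\delta\omega_m,\qquad s_{k+1}=s_k-\vartheta\delta^2 .
\end{equation}
In this plane, consider $\Gamma=\{0<v\le v_0,\ |s|\le c_0v^m\}$ with $v_0=c_0\vartheta$. If $c_0$ is small, then $\nm{\xi}\le\vartheta/2$ on $\Gamma$, and (\ref{e:Hv}) and (\ref{e:delta}) give $c_1v^m\le\delta\omega_m\le\delta\le c_2v^m\le v/2$ on $\Gamma$.

\emph{Step 3: an orbit that stays in $\Gamma$.} For any $s_0\in\R$, run (\ref{e:rec}) from $(v_0,s_0)$, but evaluate $\delta$ and $\omega$ after projecting $s_k$ onto $[-c_0v_k^m,c_0v_k^m]$. Let $\delta_k$ be the values of $\delta$ used. Then $c_1\vartheta v_k^m\le v_k-v_{k+1}\le c_2\vartheta v_k^m\le v_k/2$, and the mean value theorem gives
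\begin{equation}\label{e:vk}
c\vartheta k\le v_k^{1-m}-v_0^{1-m}\le C\vartheta k .
\end{equation}
Moreover,
\begin{equation}\label{e:tail}
\sum_{j\ge k}\vartheta\delta_j^2\le\frac{c_2^2}{c_1}\sum_{j\ge k}v_j^m(v_j-v_{j+1})\le\frac{c_2^2}{c_1}v_k^{m+1}.
\end{equation}
By (\ref{e:vk}) and (\ref{e:tail}), the series $\sum_{j\ge0}\vartheta\delta_j^2$ converges uniformly in $s_0$. It is a bounded continuous function of $s_0$, so it equals $s_0$ for some $s_0$. For this choice, (\ref{e:tail}) gives $0\le s_k\le(c_2^2/c_1)v_k^{m+1}\le c_0v_k^m$ for all $k$, because $v_0$ is small. The projection is thus never active, and we have an orbit of the true iteration.

By Lemma \ref{l:basic}(ii), $r(x^k)\ge c_3v_k^m$ along this orbit. If $r(x^k)\le\eps\le c_3(v_0/2)^m$, then (\ref{e:vk}) gives $C\vartheta k\ge\frac12(\eps/c_3)^{-(1-1/m)}$. This is the claimed bound.

\emph{Step 4: the Barzilai-Borwein methods.} The gradients in (\ref{e:hard}) are $C\vartheta$-Lipschitz on $X$. For small $\sigma$, this constant is at most $\alpha_{\min}\min\{1,2(1-\beta)\}$. Then all Barzilai-Borwein values equal $\alpha_{\min}$, ABBPGMO never increases them, and BBPGMO accepts $t_k=1$ by the proof of Lemma \ref{l:methods}. Both methods coincide with the iteration above for $\alpha=\alpha_{\min}\one$.
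\end{proof}

\section{Conclusions}\label{s:end}

We have determined, up to constants and for fixed failure probability, the complexity of multiobjective proximal gradient descent on tame problems under random linear perturbations. For convex objectives, linear convergence from every initial point holds with probability one, and the worst case of PGMO has order $\sigma^{-2}\log(1/\eps)$. For $m\ge2$ nonconvex objectives, the worst case has order $\sigma^{-1}\eps^{-(1-1/m)}$. In this model, the question of \cite{CTY} thus has a positive answer under convexity and a negative answer under weak convexity.

Two questions are not settled by these results.
\begin{itemize}
\item Our constants come from finiteness theorems and from Ramsey's theorem. For concrete classes, such as portfolio selection or $\ell_1$-regularized least squares with a fixed number of objectives, it would be useful to know whether they are polynomial in $n$.
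\item The slow orbit in Theorem \ref{t:lower} starts from a specially chosen point. We have not determined the complexity of these discrete methods on nonconvex problems when the initial point is random as well.
\end{itemize}

\end{document}
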